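# How Good Is Repeated 2-Means in 1D? A Sharp Tail Threshold and an Exact Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyun's 2-cluster algorithm splits sorted one-dimensional data at a fixed point of Lloyd's algorithm in $O(\log n)$ time. Its main application is *upscaling*, in which every cluster is split in two, $b$ times over, to give nested quantizers with $k=2^b$ clusters. This paper determines how much clustering quality upscaling gives up.

There are two main results. (1) Over Borell's class of convex densities with tail parameter $\alpha>2$, the worst-case approximation ratio has a phase transition at $\alpha_*=6.2487\ldots$. It is $\Theta(1)$ above the threshold, $\Theta(\log k)$ at it, and an explicit power of $k$ below it. In particular, upscaling is a constant-factor approximation for all log-concave distributions, but not for Student's $t$-distribution with five degrees of freedom. (2) For arbitrary data in $[0,1]$, the mean squared error after $b$ rounds is at most $2^{-b-2}$, and this is best possible for every $b$. Both upper bounds hold whichever local minimum each split selects.

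**Keywords: $k$-means clustering, one-dimensional clustering, tree-structured quantization, heavy tails, approximation ratio**

## 1. Introduction

A quantizer that serves several bit-widths at once needs nested clusterings. Any-Precision LLM [2] builds them from a seed clustering of the model weights, adding one bit at a time by running 2-means inside every cluster. Hyun [1] showed that, given sorted data and prefix sums, each split needs only one binary search, and measured a 300-fold speedup for this step.

That work analyzes a single split. Upscaling composes many splits, never revises one, and gives both children the same number of future clusters. An optimal quantizer asymptotically divides its error by four with each added bit. Does upscaling keep pace?

The answer depends on the tails of the data, and the dividing line lies well inside the range where optimal quantizers have no difficulty. Our contributions are as follows.

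1. **A sharp tail threshold.** Let $\alpha_*=6.2487\ldots$ be the unique solution in $(2,\infty)$ of
$$(\alpha-2)\,4^{1/(\alpha-2)}+\tfrac12\,4^{-1/(\alpha-2)}=\alpha. \tag{1.1}$$
Upscaling is a constant-factor approximation over all densities $f$ with $f^{-1/(\alpha+1)}$ convex **if and only if** $\alpha>\alpha_*$. Theorem 1 gives the order of the worst-case ratio for every $\alpha>2$. The failure below $\alpha_*$ occurs for every power-law tail and every seed (Proposition 1). The bounds of Theorem 1 also govern the binary search itself on large samples (Proposition 2).

2. **An exact distribution-free bound.** For data in $[0,1]$ with mean $\mu$, the error after $b$ rounds is at most $2^{-b}\mu(1-\mu)$, and the 2-cluster algorithm can come arbitrarily close to this value (Theorem 2). The best earlier rate we know of is $O(2^{-2b/3})$, for globally optimal splits [3].

## 2. Background

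This section fixes the model and reviews the closest results.

### 2.1 $k$-Means and Convergent Splits

Let $P$ be a probability distribution on $\mathbb R$ with finite variance. A weighted dataset is a special case, with its weights normalized to sum to one. A cluster $I$ is an interval of positive mass, or a run of consecutive data points. If its centroid is $\mu_I$, its within-cluster sum of squares is
$$\mathrm{WCSS}(I)=\int_I(x-\mu_I)^2\,dP.$$
We write $\mathrm{OPT}_k$ for the least total WCSS of $k$ clusters.

If $P$ has a density bounded by $M$, the mass within distance $r$ of $k$ centroids is at most $2kMr$. Hence
$$\mathrm{OPT}_k\ge\int_0^1\Big(\frac{p}{2kM}\Big)^2dp=\frac1{12M^2k^2}. \tag{2.1}$$
If $P$ has a density $f$ and a finite moment of some order above two, Zador's theorem [4, Theorem 6.2] states that
$$\lim_{k\to\infty}k^2\,\mathrm{OPT}_k=\frac1{12}\Big(\int f^{1/3}\Big)^3<\infty. \tag{2.2}$$

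Following [1], consider a split of a cluster into a left and a right part, with centroids $\mu_L$ and $\mu_R$. The split is **convergent** if the midpoint $(\mu_L+\mu_R)/2$ weakly separates the parts. Otherwise it is **left-pointing** or **right-pointing**, according to the side on which the midpoint falls. Convergent splits are the fixed points of Lloyd's algorithm [5], and they include every optimal split. The 2-cluster algorithm queries the central split among those remaining and continues in the direction in which it points.

### 2.2 Upscaling

An **upscaling sequence** starts from a single cluster. Each round replaces every cluster by the two parts of some convergent split, leaving single points unchanged. We write $D_b$ for the total WCSS after $b$ rounds. Other seeds are treated in Section 3.1.4.

### 2.3 Convex Densities

For $\alpha>2$, let $\mathcal K_\alpha$ be the class of distributions whose density $f$ is positive on an open interval, is zero elsewhere, and has $f^{-1/(\alpha+1)}$ convex on that interval. These are Borell's $(-1/\alpha)$-concave distributions [6]. The class contains:

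- every log-concave distribution, including the Gaussian, Laplace and logistic;
- Student's $t$-distribution with at least $\alpha$ degrees of freedom;
- the Pareto distribution, $P(X>x)=x^{-\alpha}$ for $x\ge1$.

It is closed under invertible affine maps and under conditioning on an interval.

### 2.4 Relevant Works

Optimal 1D clusterings can be computed in near-linear time [7, 8], but they need not be nested. Upscaling is the scalar case of the tree-structured quantizer design of Buzo et al. [9]. Nobel [10] studied when greedily grown quantizers have error tending to zero.

Rates have mostly been studied for regression trees, since CART applied to the identity function is upscaling with optimal splits. Klusowski and Tian [11] prove an $O(1/b)$ bound for general additive models. Mazumder and Wang [12] obtain geometric decay under an impurity-decrease assumption. The closest work is that of Zhang and Luo [3, Appendix A], who compare several splitting rules for a distribution on the line and obtain the uniform rate $O(2^{-2b/3})$ for optimal splits on bounded support. To our knowledge, neither a tail threshold nor a uniform constant-factor guarantee has been published for this procedure.

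Our proofs borrow three classical ideas: the description of convex densities through their quantile functions [13], comparison with an extremal distribution in the manner of van Zwet [14], and the variance bound of Bhatia and Davis [15].

## 3. Guarantees for Upscaling and Proof of Validity

We first prove the threshold, and then the bound for arbitrary data.

### 3.1 The Tail Threshold

Inner clusters soon look uniform, so their error falls by a factor of four per round. The two outermost clusters may never look uniform, and they have a decay rate of their own. The proof shows that the Pareto distribution has the slowest such rate in $\mathcal K_\alpha$.

#### 3.1.1 Definitions and Key Observations

**The tail rate.** Put $\gamma=1/\alpha\in(0,\frac12)$ and
$$g(q)=q^\gamma-1+2\gamma(1-q).$$
This function is strictly concave, with $g(0)<0$, $g(1)=0$ and $g'(1)=-\gamma$. It therefore has exactly one zero $\bar q\in(0,1)$. It is negative on $(0,\bar q)$ and positive on $(\bar q,1)$. Define
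$$\theta=\theta(\alpha)=\bar q^{\,1-2\gamma}.$$

**Quantile coordinates.** For $P\in\mathcal K_\alpha$ and $u\in(0,1)$, let $x(u)$ be the point with mass $u$ to its right, and let
$$\rho(u)=-x'(u)=1/f(x(u)).$$
We identify a cluster with its interval $(u_0,u_1)$ of $u$-values. Its mass is $u_1-u_0$, and the rightmost cluster has the form $(0,s)$.

The locally Lipschitz function $\varphi=\rho^{-1/(1+\gamma)}$ has derivative $\alpha\,(f^{-1/(\alpha+1)})'(x(u))$ almost everywhere. This is nonincreasing in $u$, so $\varphi$ is positive and concave. Thus $\varphi(u)/u$ is nonincreasing and $\varphi(u)/(1-u)$ is nondecreasing. Equivalently,
$$u^{1+\gamma}\rho(u)\text{ is nondecreasing},\qquad(1-u)^{1+\gamma}\rho(u)\text{ is nonincreasing}. \tag{3.1}$$

The first property gives $x(u)-x(s)\le s\rho(s)\,((s/u)^\gamma-1)/\gamma$ for $u<s$. Squaring and integrating,
$$\mathrm{WCSS}\big((0,s)\big)\le\frac{2s^3\rho(s)^2}{(1-\gamma)(1-2\gamma)}. \tag{3.2}$$
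Together with its mirror image, this shows that $P$ has finite variance.

**The split equation.** Cut $(u_0,u_1)$ at $s$. By Fubini's theorem, the distances from $x(s)$ to the two centroids are
$$d_R=\int_{u_0}^s\frac{u-u_0}{s-u_0}\,\rho(u)\,du,\qquad d_L=\int_s^{u_1}\frac{u_1-u}{u_1-s}\,\rho(u)\,du. \tag{3.3}$$
The split is convergent exactly when $d_L=d_R$. Each distance is half the mass of its part, times a weighted average of $\rho$ over that part.

**The tail potential.** Let $m(s)=\frac1s\int_0^su\rho(u)\,du$ be the distance from $x(s)$ to the centroid of $(0,s)$, and put
$$\Phi(s)=s\,m(s)^2.$$

**Two integrals.** We will use
$$A(q)=\int_q^1z^{-\gamma}dz=\frac{1-q^{1-\gamma}}{1-\gamma},\qquad B(q)=\int_q^1(1-z)z^{-1-\gamma}dz=\frac{q^{-\gamma}-1}{\gamma}-A(q).$$
Substitution gives the identity
$$\frac{(1-q)q^{-\gamma}}{1-\gamma}-B(q)=\frac{q^{-\gamma}g(q)}{\gamma(1-\gamma)}. \tag{3.4}$$

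#### 3.1.2 Statement

**Theorem 1.** *Let $\alpha>2$, $b\ge1$ and $k=2^b$. Let $R_\alpha(k)$ be the supremum of $D_b/\mathrm{OPT}_k$ over all $P\in\mathcal K_\alpha$ and all upscaling sequences. With constants depending only on $\alpha$,*
$$R_\alpha(k)=\Theta\Big(\sum_{j=0}^{b-1}(4\theta)^j\Big)=\begin{cases}\Theta(1),&\alpha>\alpha_*,\\ \Theta(\log k),&\alpha=\alpha_*,\\ \Theta\big(k^{\log_2(4\theta)}\big),&2<\alpha<\alpha_*.\end{cases}$$
*In the last case $4\theta>1$. The lower bound holds for every upscaling sequence of the Pareto distribution, including those that use optimal splits.*

Taking $\alpha=10$ gives the following.

**Corollary.** *There is an absolute constant $C$ such that $D_b\le C\cdot\mathrm{OPT}_{2^b}$ for every log-concave density and every $b$.*

#### 3.1.3 Proof of Validity

**1. Locating the threshold.**

**Lemma 1.** *The number $\omega=\bar q^{\,1-\gamma}$ is less than $1/4$. The function $\theta(\alpha)$ is strictly decreasing, and it equals $1/4$ exactly at $\alpha_*$.*

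*Proof.* Let $q_1=4^{-1/(1-\gamma)}$, so that $g(q_1)=4^{-\gamma/(1-\gamma)}(1-\gamma/2)-(1-2\gamma)$. This is positive, because
$$\ln\frac{1-\gamma/2}{1-2\gamma}=\sum_{i\ge1}\frac{2^i-2^{-i}}{i}\gamma^i\ge\frac32\cdot\frac{\gamma}{1-\gamma}>\frac{\gamma\ln4}{1-\gamma}.$$
Hence $\bar q<q_1$, which says that $\omega<1/4$.

Put $y=-\gamma\ln\bar q>0$. The equation $g(\bar q)=0$ and its implicit derivative give
$$(1-2\gamma)(e^y-1)=2\gamma(1-\omega),\qquad\frac{d\ln\bar q}{d\gamma}=-\frac{e^y-1-y}{\gamma^2(1-2\omega)}.$$
Using $\omega<1/4$ and $y/(e^y-1)\ge1-y/2$, we obtain
$$\gamma\,\frac{d\ln\theta}{d\gamma}=2y-\frac{2(1-\omega)}{1-2\omega}\Big(1-\frac y{e^y-1}\Big)\ge2y-\frac{3y}2>0.$$
So $\theta$ is strictly decreasing in $\alpha$.

Finally, let $\tau=4^{1/(\alpha-2)}$. The sign of $\frac14-\theta$ is that of $\tau^{-\alpha}-\bar q$, and hence that of
$$\alpha\tau\,g(\tau^{-\alpha})=\alpha-(\alpha-2)\tau-\frac1{2\tau}.$$
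This is negative at $\alpha=4$ and positive at $\alpha=10$. It vanishes exactly when (1.1) holds. ∎

**2. An extremal inequality.**

**Lemma 2.** *For $\bar q\le q<1$,*
$$q+(1-q)\frac{A(q)}{B(q)}\ge\sqrt{q/\theta}.$$

*Proof.* Put $c=\theta^{-1/2}$. We must show that
$$G(q)=(1-q)A(q)-(c\sqrt q-q)B(q)$$
is nonnegative on $[\bar q,1)$.

At $q=\bar q$, the definitions and (3.4) give
$$c\sqrt q=q^\gamma=q/\omega,\qquad q^\gamma-q=(1-2\gamma)(1-q),\qquad(1-q)q^{-\gamma}=(1-\gamma)B.$$
It follows that $A=q^{-\gamma}(q^\gamma-q)/(1-\gamma)=(1-2\gamma)B$, and so $G(\bar q)=0$. At the same point,
$$\begin{aligned}G'&=-A-(1-q)q^{-\gamma}-\Big(\frac c{2\sqrt q}-1\Big)B+(c\sqrt q-q)(1-q)q^{-1-\gamma}\\&=(1-2\gamma)\Big(\frac1{2\omega}-2\Big)B,\end{aligned}$$
which is positive by Lemma 1.

Now expand $G$ in the variable $v=\sqrt q$:
$$\begin{aligned}\gamma(1-\gamma)G(v^2)={}&\gamma-(1-\gamma)c\,v^{1-2\gamma}+cv+(1-2\gamma)v^{2-2\gamma}\\&-(1+\gamma)v^2-\gamma c\,v^{3-2\gamma}+2\gamma v^{4-2\gamma}.\end{aligned}$$
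The exponents are increasing, and the coefficients change sign four times. By Descartes' rule of signs, which holds for real exponents [16], there are at most four positive zeros, counted with multiplicity.

We can locate all four. Both $(1-q)A$ and $B$ vanish to second order at $q=1$, which accounts for two. The third is $\bar q$. The fourth lies in $(0,\bar q)$, since $G(0+)>0$ and $G$ is negative just below $\bar q$. Thus $G$ has no zero in $(\bar q,1)$, and $G'(\bar q)>0$ makes it positive there. ∎

**3. Contraction of the outermost cluster.**

**Lemma 3.** *Let $P\in\mathcal K_\alpha$ and $0<s\le1$. Cut $(0,s)$ at $qs$, where $0<q<1$.*

*(a) If $q<\bar q$, the split is left-pointing.*

*(b) If $s<1$ and the split is convergent, then $\Phi(qs)\le\theta\,\Phi(s)$.*

*Proof.* By (3.1), the function $r(z)=z^{1+\gamma}s\rho(sz)$ is nondecreasing on $(0,1)$. Substituting $u=sz$ in (3.3),
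$$d_R=\frac1q\int_0^qz^{-\gamma}r(z)\,dz\le\frac{r(q)q^{-\gamma}}{1-\gamma},$$
$$d_L=\frac1{1-q}\int_q^1(1-z)z^{-1-\gamma}r(z)\,dz\ge\frac{r(q)B(q)}{1-q}.$$
If $q<\bar q$, then $g(q)<0$, and (3.4) gives $d_L>d_R$. This proves (a).

For (b), we have $q\ge\bar q$ and $d_L=d_R=m(qs)$. Give $(q,1)$ the probability density $(1-z)z^{-1-\gamma}/B(q)$. The functions $r(z)$ and $z/(1-z)$ are both nondecreasing, so their covariance is nonnegative. This says that
$$\int_q^1z^{-\gamma}r(z)\,dz\ge(1-q)\,d_L\,\frac{A(q)}{B(q)}.$$
Adding the integral over $(0,q)$ and applying Lemma 2,
$$m(s)=\int_0^1z^{-\gamma}r(z)\,dz\ge m(qs)\Big(q+(1-q)\frac{A(q)}{B(q)}\Big)\ge m(qs)\sqrt{q/\theta}.$$
Squaring and multiplying by $s$ proves (b). ∎

**4. Refinement of inner clusters.**

**Lemma 4.** *Let $I$ be a cluster of mass $p$ on which $\ln\rho$ is $(\kappa/p)$-Lipschitz. After $\ell$ further rounds, the descendants of $I$ have total WCSS at most*
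$$C_\kappa\,4^{-\ell}p^3\sup_I\rho^2,$$
*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* On a descendant of mass $p'$, the values of $\rho$ differ by a factor of at most $e^\delta$, where $\delta=\kappa p'/p$. By (3.3), the masses of its two children differ by at most the same factor. Each child therefore has mass at most
$$\frac{p'}{1+e^{-\delta}}\le\frac{p'}2\,e^{\delta/2}.$$
Since $\delta\le\kappa$, the left-hand expression shows that masses shrink each round by a factor of at most $\lambda=1/(1+e^{-\kappa})<1$. So $\delta\le\kappa\lambda^i$ after $i$ rounds.

The right-hand expression then shows that, after $\ell$ rounds, every mass is at most $2^{-\ell}p\exp\big(\kappa/(2-2\lambda)\big)$. The length of a descendant on the $x$-axis is at most its mass times $\sup_I\rho$. The total WCSS is at most $p$ times the largest squared length. ∎

**5. The upper bound.**

Below, $C$ and $C'$ denote positive constants that depend only on $\alpha$ and may change between occurrences. Rescale $P$ so that $\rho(\frac12)=1$. Then (3.1) gives
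$$\tfrac13\le\rho(u)\le\big(2\min(u,1-u)\big)^{-3/2}. \tag{3.5}$$
In particular $f\le3$, so $\mathrm{OPT}_k\ge4^{-b}/108$ by (2.1).

Let $(0,s_j)$ be the rightmost cluster after $j$ rounds. Lemma 3(a) and its mirror image give
$$\bar q\le s_1\le1-\bar q,\qquad s_{j+1}\ge\bar q\,s_j.$$
By (3.1) we have $m(s_1)\le s_1\rho(s_1)/(1-\gamma)$, so $\Phi(s_1)\le C$ by (3.5). Lemma 3(b) now yields
$$\Phi(s_{j+1})\le C\theta^j\qquad(j\ge0). \tag{3.6}$$

After $b$ rounds, the region to the right of the first boundary consists of $(0,s_b)$ and the descendants of the clusters $I_j=(s_{j+1},s_j)$, for $1\le j\le b-1$.

- **The outermost cluster.** For $u<s_b$, the second property in (3.1) gives $\rho(u)\ge\bar q^{\,3/2}\rho(s_b)$. Hence $m(s_b)\ge\bar q^{\,3/2}s_b\rho(s_b)/2$. By (3.2) and (3.6), this cluster has WCSS at most $C\Phi(s_b)\le C\theta^{b-1}$.

- **The inner clusters.** On $I_j$, both $u$ and $1-u$ are at least $\bar q s_j$. By (3.1), $\ln\rho$ is Lipschitz there with constant $3/(2\bar qs_j)$. The mass $p$ of $I_j$ is at most $s_j$, so Lemma 4 applies with $\kappa=3/(2\bar q)$. The split that created $I_j$ had $d_L=m(s_{j+1})$, so $p\sup_{I_j}\rho\le2e^\kappa m(s_{j+1})$. Also $p\le s_{j+1}/\bar q$. Therefore
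$$p^3\sup_{I_j}\rho^2\le C\Phi(s_{j+1})\le C\theta^j.$$
Since $I_j$ undergoes $b-j-1$ further rounds, its descendants contribute at most $C\theta^j4^{-(b-j-1)}$.

The region to the left of the first boundary is handled by reflection. Summing,
$$D_b\le C\,4^{-b}\sum_{j=0}^{b-1}(4\theta)^j.$$

**6. The lower bound.**

For the Pareto distribution, $\rho(u)=\gamma u^{-1-\gamma}$. The function $r$ in Lemma 3 is then constant, so a split of $(0,s)$ at $qs$ is convergent exactly when $q=\bar q$. Thus $s_j=\bar q^{\,j}$ in every upscaling sequence.

The cluster $I_j$ is a copy of $I_0=(\bar q,1)$, with masses multiplied by $\bar q^{\,j}$ and lengths by $\bar q^{\,-\gamma j}$. This multiplies WCSS by $\theta^j$. After $b$ rounds, $I_j$ holds $2^{b-j-1}$ clusters. Applying (2.1) to the conditional distribution on $I_0$ gives
$$D_b\ge C'\sum_{j=0}^{b-1}\theta^j4^{-(b-j-1)}.$$

It remains to show that $\mathrm{OPT}_k\le Ck^{-2}$. Put $\beta=3/(1-2\gamma)$ and place boundaries at $u=(i/k)^\beta$. By (3.2), the outermost cluster has WCSS at most $Ck^{-3}$. For $i\ge1$, the cluster starting at $(i/k)^\beta$ has mass at most $Ck^{-1}(i/k)^{\beta-1}$, and on it $\rho\le(i/k)^{-\beta(1+\gamma)}$. Its WCSS is therefore at most
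$$Ck^{-3}(i/k)^{3(\beta-1)-2\beta(1+\gamma)}=Ck^{-3}.$$
Summing over the $k$ clusters proves the claim. Lemma 1 separates the three cases, which completes the proof of Theorem 1. ∎

**Remark:** The comparison clusterings in Step 6 are the classical companding quantizers [17], and they are themselves nested for $k=2^b$. The loss below $\alpha_*$ therefore comes from choosing each split by 2-means, rather than from nesting.

#### 3.1.4 Other Seeds, Other Tails, and Samples

Since $\mathcal K_\alpha$ is closed under conditioning, the upper bound applies inside each cluster of any seed. The slow decay below $\alpha_*$ needs neither convexity nor a particular seed.

**Proposition 1.** *Let $P$ have a density and a finite moment of some order above two. Suppose that $P(X>x)$ is regularly varying with index $-\alpha$, where $\alpha>2$. Starting from any finite partition into intervals, every upscaling sequence satisfies*
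$$D_b\ge\theta(\alpha)^{b+o(b)}.$$
*If $\alpha<\alpha_*$, its approximation ratio therefore grows at least as a positive power of the number of clusters.*

*Proof.* Let $(t_b,\infty)$ be the rightmost cluster on the $x$-axis after $b$ rounds. If $t_b$ stays bounded, then $D_b$ is bounded away from zero. So assume $t_b\to\infty$, and put
$$\tau_b=t_{b+1}/t_b,\qquad q_b=P(X>t_{b+1})/P(X>t_b).$$
Karamata's theorem [18] gives $\mathbb E[X\mid X>t]\sim\alpha t/(\alpha-1)$. The centroid of $(t_b,\infty)$ equals $q_b\mu_R+(1-q_b)\mu_L$, and convergence gives $\mu_L=2t_{b+1}-\mu_R$. Combining these facts,
$$\alpha+o(1)=\tau_b\big(\alpha-2+2q_b+o(1)\big).$$
Thus $\tau_b$ is bounded. The uniform convergence theorem for regularly varying functions [18] then gives $q_b=\tau_b^{-\alpha}+o(1)$.

Every limit point $\tau$ of $\tau_b$ consequently satisfies $g(\tau^{-\alpha})=0$, so it is $1$ or $\bar q^{\,-\gamma}$. Hence $t_b\le\bar q^{\,-\gamma(b+o(b))}$. The intervals $(t_b,2t_b)$ and $(3t_b,\infty)$ each carry a fixed positive fraction of the rightmost cluster's mass. Its WCSS is therefore at least $t_b^{2-\alpha+o(1)}\ge\theta^{b+o(b)}$. The last statement follows from (2.2). ∎

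For Student's $t$-distribution with $2<\nu<\alpha_*$ degrees of freedom, Theorem 1 and Proposition 1 together give $D_b=\theta(\nu)^{b+o(b)}$.

A finite sample can have additional convergent splits that cut off a few outliers. The next proof shows that the binary search avoids them, because it starts in the middle.

**Proposition 2.** *Fix $b$ and $P\in\mathcal K_\alpha$. Run $b$ rounds of the 2-cluster algorithm on the first $n$ points of an i.i.d. sequence from $P$, with equal weights. Almost surely, every limit point of the approximation ratio as $n\to\infty$ equals $D_b/\mathrm{OPT}_{2^b}$ for some upscaling sequence of $P$.*

*Proof.* By the Glivenko–Cantelli argument, almost surely
$$\frac1n\sum_{i\le n}X_i^{\,j}\,\mathbf 1\{X_i\le t\}\longrightarrow\mathbb E\big[X^j\mathbf 1\{X\le t\}\big]$$
uniformly in $t$, for $j=0,1,2$. In particular, the empirical distributions converge in the quadratic Wasserstein distance. The quantity $\sqrt{\mathrm{OPT}_k}$ is 1-Lipschitz for that distance, so the empirical optimum converges to $\mathrm{OPT}_k$.

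Describe each boundary by the fraction of the sample to its right. Round by round, pass to a further subsequence along which these fractions converge. Suppose inductively that a cluster tends to a population cluster $I$ of positive mass. Choose an integer $\ell$ with $2^{-\ell}<\bar q$.

If the first $\ell-1$ queries in this cluster point right, the next query leaves a fraction $2^{-\ell}+o(1)$ on the right. By Lemma 3(a), applied to $P$ conditioned on $I$, the population midpoint lies strictly to the left of this boundary. So for large $n$ the query points left. The same argument applies at the other end.

Both children therefore have positive limiting mass, and their centroids and WCSS converge to the population values. Since $f$ is positive on its interval, the two sample points adjacent to the boundary have the same limit. The midpoint lies between them, so the limiting split is convergent. ∎

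#### 3.1.5 Limitations

The constants in Theorem 1 are not optimized, and Proposition 2 keeps $b$ fixed as $n$ grows.

The constant in the Corollary cannot be taken close to one. For the standard exponential distribution, each split of the outermost cluster advances its boundary by the positive root $t$ of $t=2(1-e^{-t})$. The inner clusters are translates of $(0,t)$, with masses scaled by powers of $q=e^{-t}=0.2031\ldots$. Applying (2.2) to each of them and using Fatou's lemma,
$$\liminf_{b\to\infty}\frac{D_b}{\mathrm{OPT}_{2^b}}\ge\sum_{j\ge0}4^{j+1}q^j(1-q^{1/3})^3=\frac{4(1-q^{1/3})^3}{1-4q}>1.49.$$

### 3.2 The Distribution-Free Bound

We now drop all assumptions on the shape of the data. A convergent split may then leave the WCSS almost unchanged, but a larger quantity always falls by at least half.

#### 3.2.1 Statement

**Theorem 2.** *Let $P$ be any distribution on $[a_-,a_+]$, with mean $\mu$. Every upscaling sequence satisfies*
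$$D_b\le2^{-b}(\mu-a_-)(a_+-\mu)\le2^{-b-2}(a_+-a_-)^2.$$
*For every $b$, there are weighted datasets of $2^{b+1}$ points on which the 2-cluster algorithm comes arbitrarily close to equality in both bounds.*

#### 3.2.2 Proof of Validity

**1. A potential that halves.**

Give each cluster an enclosing interval. The first is $[a_-,a_+]$, and each split cuts the interval at $(\mu_L+\mu_R)/2$. For a single point, shrink the interval to that point.

Suppose a cluster has mass $p$, and its centroid lies at distances $u$ and $v$ from the left and right ends of its interval. Define
$$V=p\,uv.$$
The product of a point's distances to the two ends is nonnegative, and its integral over the cluster is $V-\mathrm{WCSS}$. Hence $\mathrm{WCSS}\le V$, which is the Bhatia–Davis inequality [15].

Consider a convergent split. Let the children's centroids lie at distances $y\le u$ and $z\le v$ to the left and right of the parent's centroid. Their masses satisfy $p_L(y+z)=pz$ and $p_R(y+z)=py$. Each new centroid lies at distance $(y+z)/2$ from the cut. Therefore
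$$\begin{aligned}V_L+V_R&\le p_L(u-y)\frac{y+z}2+p_R(v-z)\frac{y+z}2\\&=\frac p2\big[z(u-y)+y(v-z)\big]\\&=\frac p2\big[uv-yz-(u-y)(v-z)\big]\ \le\ \frac V2.\end{aligned}$$
The total potential starts at $(\mu-a_-)(a_+-\mu)$, so the upper bound follows.

**2. Tightness for the binary search.**

Work in $[0,1]$. Fix $\mu\in(0,1)$ and $\eta\in(0,\frac12)$, and put $y_j=\mu+(1-\mu)\eta^j$. Build the following dataset.

- Place two heavy points at $0$ and $y_b$, weighted so that their centroid is $\mu$.
- For $0\le j<b$, place $2^{b-j}$ light points at $y_j$, each of weight $\varepsilon$.

We claim that, for small $\varepsilon$, the leftmost cluster after $j$ rounds consists of the $2^{b-j+1}$ points in $[0,y_j]$. Suppose this holds for some $j<b$. Exactly half of these points lie at $y_j$, so the first query separates them from the rest. As $\varepsilon\to0$, the midpoint of that split tends to
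$$\mu+\tfrac12(1-\mu)\eta^j\in(y_{j+1},y_j).$$
The first query is therefore convergent, and the algorithm returns it. This proves the claim.

After $b$ rounds, the two heavy points still share a cluster. As $\varepsilon\to0$, its WCSS tends to $\mu(y_b-\mu)=\mu(1-\mu)\eta^b$, and the mean of the dataset tends to $\mu$. Letting $\eta\to\frac12$ gives tightness of the first bound. Taking $\mu=\frac12$ gives tightness of both. ∎

#### 3.2.3 Limitations

In this construction $\mathrm{OPT}_2\to0$ as $\varepsilon\to0$, so no finite approximation ratio holds for arbitrary data. The construction uses local minima that are not global. The upper bound also covers optimal splits, but we do not claim that it is sharp for them.

### 3.3 Summary

- On convex densities with $\alpha>\alpha_*$, the error after $b$ rounds has the optimal order $4^{-b}$.
- On convex densities with $2<\alpha<\alpha_*$, its worst-case order is $\theta(\alpha)^b$.
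- On arbitrary data in $[0,1]$, its supremum is exactly $2^{-b-2}$.

## 4. Numerical Values

The table evaluates the formulas of Section 3.1 for the Pareto distribution. The asymptotic gain per bit is $-10\log_{10}\max(\theta,\frac14)$ decibels. An optimal quantizer gains $6.02$ dB per bit in every row.

| Tail index $\alpha$ | $\theta(\alpha)$ | Gain per bit (dB) | Order of approximation ratio |
|---|---|---|---|
| 2.5 | 0.467 | 3.31 | $k^{0.90}$ |
| 3 | 0.366 | 4.36 | $k^{0.55}$ |
| 4 | 0.296 | 5.29 | $k^{0.24}$ |
| 5 | 0.268 | 5.72 | $k^{0.10}$ |
| $\alpha_*$ | 0.250 | 6.02 | $\log k$ |
| 7 | 0.243 | 6.02 | $1$ |
| 10 | 0.229 | 6.02 | $1$ |

Dotzel et al. [19] report that LLM weights are well described by Student's $t$-distributions, and they base a number format on five degrees of freedom. That value lies below the threshold. The loss there grows slowly, at an asymptotic rate of about 7% per added bit. When points carry sensitivity weights, as in [2], the relevant tail is that of the weighted distribution.

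## 5. Conclusion

Repeated use of the log-time 2-cluster algorithm comes with quality guarantees, even though each split is only a local minimum. For convex densities, it stays within a constant factor of optimal exactly when the tail parameter exceeds $6.2487\ldots$. Below that value the outermost cluster sets the rate, and neither a better fixed seed nor optimal splits can restore it. For arbitrary bounded data, each added bit halves the worst-case error.

Two questions remain open: the best constant for log-concave distributions, and the exact worst-case rate on bounded data when every split is globally optimal.
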